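\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{booktabs,tabularx,array,enumitem}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\Nd}{N_{\rm det}}
\newcommand{\Nr}{N_{\rm rand}}
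\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Lower Bounds for Zeroth-Order Optimization with Moving Curvature:\\
Determinism Costs the Full Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized zeroth-order methods find stationary points at a dimension-free cost
as soon as the Hessian has a small nuclear norm at each point. Is such a Hessian
of any use to a deterministic method? Peng, Tang, and Jia showed that it is when
a single matrix of small trace dominates all the Hessians, and they left the
pointwise case open. We prove that in the pointwise case it is of no use. Let
$T=L\Delta/\varepsilon^2$, where $\Delta$ is the initial gap. Every
deterministic method needs $\Omega(dT)$ exact function values to find an
$\varepsilon$-stationary point in $\R^d$, even if at every point the Hessian has
nuclear norm at most $L$ and rank polylogarithmic in $dT$. The bound has no
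logarithmic loss and holds for $T$ up to $\exp(d^{\Omega(1)})$. It matches
coordinate finite differences, whereas randomized methods need only $O(T)$
values. We then identify what deterministic methods do exploit, namely the
distance over which the curvature stays in place. If each ball of radius $r$ has
its own dominating matrix of trace $LE$, and $P=\min\{T,Lr/\varepsilon\}\le d$,
the deterministic complexity is
$\widetilde\Theta(dT\min\{1,\sqrt{E/P}\})$. The proofs introduce a zero-chain
that locally depends on polylogarithmically many coordinates, and nonlinear
hidden coordinates that stay small on queries of arbitrary length.
\end{abstract}

\section{Introduction}

A zeroth-order method sees an objective only through its values. Its classical
cost on an $L$-smooth function $f:\R^d\to\R$ with $f(0)-\inf f\le\Delta$ is
$O(dT)$ values for a point with $\norm{\nabla f}\le\eps$, where
$T=L\Delta/\eps^2$ \citep{ns}. Yet such methods fine-tune language models with
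billions of parameters. The usual explanation is that the Hessian has few large
eigenvalues, so that an effective rank $E$ takes the place of $d$
\citep{mezo,yue}. The methods covered by this explanation probe $f$ in random
directions. How much of their success is due to the Hessian, and how much to
the random directions?

\begin{table}[t]
\caption{Cost of finding an $\eps$-stationary point for deterministic (D) and
randomized (R) methods. Here $\ell=\log(edT)$ and $P=\min\{T,Lr/\eps\}$. The
bounds in bold are proved in this paper, and the bold lower bounds assume
$d\ge C\ell^7$.}
\label{tab}
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{YcYc}
\toprule
Curvature assumption & Alg. & Bounds & Matched\\
\midrule
\multicolumn{4}{@{}l}{\emph{Curvature may move}}\\
Pointwise trace bound $LE$, Corollary~\ref{cor:price} & D &
$\boldsymbol{\Omega(dT)}$, $O(dT)$ & yes\\
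Pointwise nuclear norm $L$ and rank $O(\ell^7)$, Theorem~\ref{thm:main} & D &
$\boldsymbol{\Omega(dT)}$, $O(dT)$ & yes\\
One matrix per ball of radius $r$, $P\le d$, Theorem~\ref{thm:radius} & D &
$\boldsymbol{\widetilde\Theta(dT\min\{1,\sqrt{E/P}\})}$ & up to $\ell^7$\\
Pointwise trace bound $LE$ \citep{ptj} & R &
$\Omega(\min\{d,ET\})$, $O(ET)$ & if $ET\le d$\\
\midrule
\multicolumn{4}{@{}l}{\emph{Other settings}}\\
One fixed matrix, $ET\le d$ \citep{ptj} & D &
$\widetilde\Theta(d\min\{T,\sqrt{ET}\})$ & up to $\sqrt{\log T}$\\
None, $d\gtrsim T\log T$ \citep{xia} & R & $\Theta(dT)$ & yes\\
\bottomrule
\end{tabularx}
\end{table}

\citet{ptj} posed this question and answered it when one unknown matrix of trace
$LE$ dominates the Hessian throughout the initial sublevel set. For $ET\le d$,
they found that the randomized cost is $\Theta(ET)$ and the deterministic cost
is $\widetilde\Theta(d\min\{T,\sqrt{ET}\})$. In their setting the structure
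therefore helps both kinds of method. A deterministic method learns the curved
directions and reuses them, so its cost grows like $1/\eps$ instead of
$1/\eps^2$.

Randomized methods, however, do not need a common matrix. They attain $O(ET)$
when the trace bound holds at each point separately, however the eigenvectors
turn from one point to the next \citep{ptj,akiyama}. A pointwise bound is also
what measurements of Hessian spectra along a training run address. Under this
assumption, with $E=1$ and $T\le d$, the deterministic cost was known only to
lie between $\widetilde\Omega(d\sqrt T)$ and $O(dT)$, and
\citet[Section~7]{ptj} list its determination as an open problem.

We close this gap. For every $E\ge1$, and for $d$ at least polylogarithmic in
$T$, the deterministic complexity is
\[
\boxed{\begin{aligned}
 \Nd&=\Theta(dT)&&\text{under a pointwise trace bound,}\\
 \Nd&=\widetilde\Theta\bigl(dT\min\{1,\sqrt{E/P}\}\bigr)
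 &&\text{under one matrix per ball of radius $r$,}
\end{aligned}}
\]
where $P=\min\{T,Lr/\eps\}\le d$ in the second line. The first line remains true
when all but polylogarithmically many eigenvalues of every Hessian are exactly
zero. So even a very rapid decay of the spectrum gives a deterministic method no
advantage over coordinate finite differences. The second line shows that the
savings found by \citet{ptj} come from the persistence of the eigenvectors, and
it contains their rate, up to logarithms, as the case $r=\infty$. See
Table~\ref{tab}.

Why do the known constructions stop at $d\sqrt T$? They hide $m$ directions in a
chain, and two separate effects give the Hessian a nuclear norm of order at
least $m$. First, the chain is a sum of $m$ terms that can all be curved at the
same point. Second, the directions stay hidden only from short queries, and the
radial compression that handles long queries bends the function in all $d$
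dimensions. Scaling the curvature down by $m$ leaves room for only
$m\approx\sqrt T$ stages. We remove both effects. Our chain works like a counter
with carries, in which a completed block of stages is replaced by one
coordinate. Our hidden coordinates are nonlinear, and their zero sets pass close
to all earlier queries.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item \textbf{Low pointwise trace or rank does not help deterministic methods.}
We prove an $\Omega(dT)$ bound for $C^\infty$ functions whose Hessians have
nuclear norm at most $L$ and polylogarithmic rank on all of $\R^d$
(Theorem~\ref{thm:main}). It also holds for gradient projections priced by
rank.
\item \textbf{The price of determinism up to constants.}
On the pointwise classes, the ratio of deterministic to randomized cost is
$\Theta(d/E)$ when $ET\le d$. It stays $\Omega(d/E)$ at much higher accuracy
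(Corollary~\ref{cor:price}).
\item \textbf{From pointwise to fixed curvature.}
We determine the deterministic complexity, up to logarithms, as a function of
the radius over which one matrix dominates the Hessian
(Theorem~\ref{thm:radius}).
\end{itemize}

\section{Setting}
\label{sec:model}

\paragraph{Function classes.}
Fix $L,\Delta,\eps>0$ and $1\le E\le d$, and suppose $T=L\Delta/\eps^2\ge1$. All
functions are continuously differentiable on $\R^d$ and satisfy
$f(0)-\inf f\le\Delta$. We write $\norm A_*$ for the nuclear norm of a matrix
and $A_+$ for the positive part of a symmetric matrix. We use three classes.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item The \emph{nuclear norm class} $\cN_E$ requires an $L$-Lipschitz gradient
and $\norm{\nabla^2f}_*\le LE$ almost everywhere.
\item The \emph{local pointwise class} $\cA_E$ of \citet{ptj} constrains $f$
only on $U=\{f<f(0)\}$. There the gradient is locally $L$-Lipschitz, and
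$\tr[(\nabla^2f)_+]\le LE$ almost everywhere.
\item For $0<r\le\infty$, the \emph{moving matrix class} $\cM_E(r)$ requires an
$L$-Lipschitz gradient and, for each open ball of radius $r$, a matrix
$0\preceq H\preceq LI$ with $\tr H\le LE$ such that
\begin{equation}
 f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12(y-x)^\top H(y-x)
 \label{eq:model}
\end{equation}
for all $x,y$ in that ball. The algorithm is not told these matrices.
\end{itemize}
Both $\cN_E$ and $\cM_E(r)$ are contained in $\cA_E$, the latter because
$A\preceq H$ with $H\succeq0$ gives $\tr A_+\le\tr H$.

\paragraph{Oracles and costs.}
We follow the model of \citet{ptj}. A value call returns $f(x)$ at cost one. A
linear call $(x,V)$ returns $f(x)$ and $V^\top\nabla f(x)$ at cost $1+\rank V$.
Queries may lie anywhere in $\R^d$, and the output may be a point that was never
queried. The class parameters are known, and exact real computation is free.
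$\Nd$ is the least worst-case cost of a deterministic algorithm that always
returns $\widehat x$ with $\norm{\nabla f(\widehat x)}\le\eps$. $\Nr$ is the
least cost cap of a randomized algorithm that does so with probability $2/3$ on
each function. Our lower bounds allow linear calls and our upper bounds use only
values, so every statement holds for both oracles.

\subsection{Comparison with prior curvature assumptions}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item \textbf{Pointwise spectra.} The trace-norm condition of \citet{akiyama} is
the bound that defines $\cN_1$. The effective dimensions
$\sup_x\sum_i|\lambda_i(\nabla^2f(x))|^\alpha$ of \citet{yue} are at most
$L^\alpha$ times the largest Hessian rank. On our hard functions they are
therefore at most $L^\alpha$ times a polylogarithm, for every $\alpha>0$.
\item \textbf{Matrices on neighborhoods.} \citet{mezo} ask for a dominating
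matrix on a ball around each iterate, with a radius tied to the step size. The
class $\cM_E(r)$ is a version of this condition that does not refer to a run.
\item \textbf{One matrix.} $\cM_E(\infty)$ is the global fixed-matrix class of
\citet{ptj}.
\end{itemize}

\section{Main Results}
\label{sec:results}

Put $\ell=\log(edT)$. The letters $c$ and $C$ denote positive absolute
constants, which may change between occurrences.

\paragraph{1. Pointwise curvature.}
\begin{theorem}[Deterministic cost under low rank and low nuclear norm]
\label{thm:main}
Suppose $d\ge C\ell^7$. On the class of $C^\infty$ functions with
$f(0)-\inf f\le\Delta$ and
\[
 \norm{\nabla^2f(x)}_*\le L,\qquad \rank\nabla^2f(x)\le C\ell^7
 \qquad\text{for all }x\in\R^d,
\]
we have $\Nd\ge c\,dT$.
\end{theorem}
For large $d$, the hypothesis allows every $T\le\exp(cd^{1/7})$. The lower bound
of \citet{ptj} reaches $dT$ once the trace budget is at least $T\log(e+T)$. Here
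the budget is one.

\paragraph{2. The price of determinism.}
\begin{corollary}[Matching bounds on the pointwise classes]
\label{cor:price}
Suppose $d\ge C\ell^7$. On $\cN_E$, on $\cA_E$, and on every class between them,
\[
 c\,dT\le\Nd\le13\,dT,\qquad
 \tfrac1{12}\min\{d,ET\}\le\Nr\le43\,ET.
\]
Hence $\Nd/\Nr=\Omega(d/E)$, and $\Nd/\Nr=\Theta(d/E)$ if $ET\le d$.
\end{corollary}
The two randomized bounds are due to \citet{ptj}. For $E=1$, randomness saves a
factor of order $d$ at every accuracy in this range. With a fixed matrix, the
saving has already fallen to about $\sqrt d$ at $T=d$.

\paragraph{3. Curvature that moves slowly.}
\begin{theorem}[Deterministic cost at radius $r$]
\label{thm:radius}
Let $P=\min\{T,Lr/\eps\}$. If $d\ge C\ell^7$ and $P\le d$, then on $\cM_E(r)$,
\[
 \frac{c}{\ell^7}\,dT\min\Bigl\{1,\sqrt{\tfrac EP}\Bigr\}
 \le\Nd\le C\,dT\min\Bigl\{1,\sqrt{\tfrac EP}\Bigr\}.
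\]
\end{theorem}
The number $P$ counts the gradient steps of length $\eps/L$ for which a matrix
remains valid. Up to logarithms, a deterministic method gains nothing until $P$
exceeds $E$. The randomized bounds of Corollary~\ref{cor:price} hold on
$\cM_E(r)$ for every $r$. For $ET\le d$, the price of determinism is therefore
$\widetilde\Theta(d/(E+\sqrt{EP}))$.

\section{Proof Mechanisms}
\label{sec:mech}
Our hard functions have the form $G(t(x))$. Here $G$ is a fixed chain, and an
adversary chooses the hidden coordinates $t_a(x)$ during the run. The appendices
contain the complete proofs.

\subsection{Bending a coordinate around the queries}
A linear coordinate $\ip ux$ cannot be small on $d$ long orthogonal queries. For
a random unit vector $u\in\R^k$, however, its restriction to any $N$ fixed
points has Lipschitz constant only about $\kappa=\sqrt{\log N/k}$. We extend
this restriction to a $\kappa$-Lipschitz function and subtract it. The
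difference vanishes on the points, and its gradient is close to $u$ everywhere.
We take the extension to be a minimum of maxima of affine functions. Smoothing
it with constant error then costs a nuclear norm of order $\kappa^2\log N$. Thus
$k=O(\log^2N)$ dimensions per coordinate suffice, and the queries never have to
be confined (Lemma~\ref{lem:bend}).

\subsection{A chain that forgets its past}
The coordinates of $G$ are the nodes of a tree, and they are revealed in
postorder. Each leaf costs $\Omega(d)$ calls. When all children of a node have
been traversed, a slope appears along the coordinate of that node. Following the
slope replaces the contribution of the whole subtree by a constant and then
activates the next subtree. At any point, $G$ depends only on the coordinates
near one path from the root. A node with $B$ leaves below it carries a potential
of order $B$, which it releases over a distance of nearly $B$. Its curvature is
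thus about $1/B$, and the curvatures along a path are summable.

\subsection{Activating a subtree without wasting potential}
Activating a subtree exerts a force on the coordinate that activates it, and
this force could create a stationary point. Overpowering it directly doubles the
potential at each level, which would destroy the linear dependence on $T$. We
instead activate the top layer of each subtree early, together with those of its
siblings, and pass the sum of these layers through a clamp. A node then switches
on only the deeper layers, whose range is a small fraction of its own. The clamp
has zero slope when it saturates. But it saturates only if many coordinates have
been traversed, and then the slope one level up is already present
(Appendix~\ref{app:chain}).

\subsection{Both bounds count directions per ball}
On a ball of radius $\rho$, our normalized function depends on
$\widetilde O(1+\rho)$ directions. Reducing its curvature by a factor of about
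$\sqrt{P/E}$ therefore places it in $\cM_E(r)$. Conversely, consider a subspace
search that has found $\sqrt{EP}$ orthogonal descent directions. Either it has
left the current ball or it has made full use of that ball's trace bound. In
both cases $f$ has dropped by $\Omega(P\eps^2/L)$.

\section{Related Work}

\paragraph{Upper bounds under curvature conditions.}
\citet{mezo}, \citet{yue}, \citet{ptj}, and \citet{akiyama} prove randomized
zeroth-order bounds under the assumptions compared in Section~\ref{sec:model}.
The Twisted Valley of \citet{akiyama} uses a clock coordinate to switch between
curved directions. It has Hessian rank at most four and shows that pointwise
bounds are weaker than matrix bounds, but it is not a query lower bound.
\citet{liu} exploit pointwise spectral decay with full gradients when the
Hessian is Lipschitz. The algorithm behind Theorem~\ref{thm:radius} is the
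restarted subspace search of \citet{ptj}, which builds on \citet{cosson}. Only
the localization of its analysis is new here.

\paragraph{Lower bounds for stationarity.}
Resisting oracles go back to \citet{ny}. Zero-chains with flat gates that open
for both signs of a coordinate are due to \citet{carmon}. We take the accounting
by pending and closing calls from \citet{ptj}. \citet{xia} prove a randomized
$\Omega(dT)$ bound without a curvature budget. In fixed dimension the Hessian
rank is trivially bounded, and the dependence on $T$ is studied by
\citet{vavasis}, \citet{hz}, and \citet{fixed}. Those bounds do not gain a
factor $d$ when the instance is embedded in $\R^d$, because a fixed subspace has
to be learned only once. Our bent coordinates combine a polyhedral form of the
extension formula of \citet{mcshane} with log-sum-exp smoothing
\citep{nesterov05}. The carries in our chain resemble the merging of blocks in
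the data structures of \citet{bs}.

\paragraph{The price of determinism.}
\citet{jordan} separate deterministic from randomized methods for nonsmooth
objectives. The closest result for smooth objectives is that of \citet{ptj},
whose hard functions also belong to $\cN_E$. For $ET\le d$, they give a
separation of $\widetilde\Omega(d/(E+\sqrt{ET}))$ on that class. Their upper
bound shows that no family with a fixed dominating matrix can give more.

\section{Discussion and Open Problems}

\paragraph{Conclusion.}
Randomized and deterministic zeroth-order methods profit from different features
of the curvature. For randomized methods, small eigenvalues are enough.
Deterministic methods need the eigenvectors to stay in place, and
Theorem~\ref{thm:radius} says for how long. Without such persistence, coordinate
finite differences are optimal among deterministic methods, even for Hessians of
polylogarithmic rank.

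\paragraph{Limitations and open problems.}
The results are worst-case and asymptotic. Our constants are very large, and we
have not optimized the power of $\ell$. We do not know whether $\Omega(dT)$
holds for Hessians of constant rank. Our functions have stationary points that
are not global minimizers, so the corresponding question under a
Polyak--{\L}ojasiewicz condition is not settled here. The logarithmic gap in
Theorem~\ref{thm:radius} also remains.

\begin{thebibliography}{99}\small
\bibitem[Akiyama(2026)]{akiyama} S.~Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
\bibitem[arXiv:2612.42959(2026)]{fixed} Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.
\bibitem[Bentley and Saxe(1980)]{bs} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1:301--358, 1980.
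\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem[Cosson et~al.(2022)]{cosson} R.~Cosson, A.~Jadbabaie, A.~Makur, A.~Reisizadeh, and D.~Shah. Gradient descent for low-rank functions. arXiv:2206.08257, 2022.
\bibitem[Hollender and Zampetakis(2023)]{hz} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In \emph{COLT}, 2023.
\bibitem[Jordan et~al.(2023)]{jordan} M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023.
\bibitem[Liu et~al.(2023)]{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
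\bibitem[Malladi et~al.(2023)]{mezo} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.
\bibitem[McShane(1934)]{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bulletin of the AMS}, 40:837--842, 1934.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2005)]{nesterov05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.
\bibitem[Nesterov and Spokoiny(2017)]{ns} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17:527--566, 2017.
\bibitem[Peng et~al.(2026)]{ptj} Y.~Peng, Z.~Tang, and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.
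\bibitem[Vavasis(1993)]{vavasis} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 3:60--80, 1993.
\bibitem[Xia and Yuan(2026)]{xia} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem[Yue et~al.(2023)]{yue} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023.
\end{thebibliography}

\clearpage
\appendix
\section{Main Theorem and Proof Overview}
\label{app:main}

Both lower bounds are rescalings of the following statement.

\begin{theorem}[Normalized hard functions]
\label{thm:normal}
There are absolute constants $c_0>0$ and $C_0,\Lambda\ge1$ with the following
property. If $1\le m\le T$ and $d\ge C_0\ell^7$, there is a family of $C^\infty$
functions $\Phi:\R^d\to\R$ such that:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
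\item $|\Phi|\le C_0m$ and $\norm{\nabla^2\Phi}_*\le\Lambda$ everywhere;
\item on each open ball of radius $\rho\in(0,\infty]$, $\Phi$ depends only on
the orthogonal projection onto a subspace of dimension at most
$C_0(\ell^7+\ell^{10}\min\{\rho,m\})$;
\item a deterministic algorithm with linear calls that returns a point with
$\norm{\nabla\Phi}<1$ on every member has cost at least $c_0dm$ on some member.
\end{enumerate}
\end{theorem}

\paragraph{The tree.}
Put $b_0=0$ and $b_j=200(j+1)^2$ for $j\ge1$. For $j\ge0$ let
\[
 B_j=b_1\cdots b_j,\qquad w_j=\frac{B_j}{(j+1)^6},\qquad \nu_j=b_{j+1}b_{j+2},
\]
with $B_0=1$. Then $B_j\ge800^j$, and $w_j$ is increasing. Given $m$, choose
$J\ge1$ with $B_{J-1}\le m<B_J$, and put $q=\lfloor m/B_{J-1}\rfloor\le b_J$.
Note that $J\le\ell$.

Consider the ordered tree whose root has level $J$ and $q$ children, and in
which every other node of level $j$ has $b_j$ children. Children lie one level
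below their parent. The tree has $n=qB_{J-1}\in[m/2,m]$ leaves, all of level
zero. Each node $a$ other than the root carries a real coordinate $t_a$, so
there are at most $2n$ coordinates. We order them by postorder and call the last
one $\omega$; it belongs to the last child of the root.

The \emph{slot} of a node consists of its level, its position among its
siblings, and the position of its parent, where the root has position one. There
are at most $\nu_j$ slots of level $j$, and $\sum_{j<J}\nu_j\le CJ^5$.

\begin{proposition}[A locally sparse zero-chain]
\label{prop:chain}
There is a $C^\infty$ function $G(t)$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item \emph{Range.} $|G|\le Cn$.
\item \emph{Chain.} For each $a$, on the set where $|t_{a'}|<1$ for all
$a'\ge a$, the function $G$ does not depend on the coordinates after $a$.
\item \emph{Barrier.} If $|t_\omega|<5$, then $\partial_aG(t)\ge w_j$ for some
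$j$ and some node $a$ of level $j$.
\item \emph{Sparsity.} Let $0\le i\le J$, and let $X$ be a set on which each
coordinate of level at least $i$ varies by at most one. On $X$, $G$ agrees with
a smooth function of at most $\sum_{j<J}\nu_j+2B_i$ coordinates. If $i=0$, these
coordinates have distinct slots.
\item \emph{Derivatives.} If $a$ has level $j$, then $|\partial_aG|$ and all
$|\partial_{a'}\partial_aG|$ are at most $K_j:=C(j+1)^8B_j$.
\end{enumerate}
\end{proposition}

\paragraph{Results used from earlier work.}
We use the following results of \citet{ptj}, valid for $T\ge1$ and $1\le E\le d$.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt,topsep=2pt]
\item With linear calls, $\Nd\ge d$ on the quadratics
$\frac L2(\ip ux-\sqrt{2\Delta/L})^2$ with $\norm u=1$ (their Lemma~E.2 and its
proof).
\item For $f\in\cA_E$, the function $\bar f=\min\{f,f(0)\}$ is
$\sqrt{2L\Delta}$-Lipschitz, and
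$\bar f(x+v)\le f(x)+\ip{\nabla f(x)}v+\frac L2\norm v^2$ whenever
$f(x)\le f(0)$ (their Lemma~G.2).
\item $\Nr\le43ET$ on $\cA_E$. Moreover, $\Nr\ge\min\{d,ET\}/12$ on convex
$L$-smooth quadratics with Hessian trace at most $LE$ (their Theorem~G.3 and
Corollary~F.4).
\end{enumerate}

\paragraph{Roadmap.}
Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:stage}
derives Theorem~\ref{thm:normal} from Proposition~\ref{prop:chain}, which is
proved in Appendix~\ref{app:chain}. Appendix~\ref{app:scaling} deduces the
results of Section~\ref{sec:results}.

\section{Upper Bounds}
\label{app:upper}

A central difference of radius $h$ has error at most $Lh/2$ if the gradient is
$L$-Lipschitz along the probed segment. On such a neighborhood, $2k$ values
therefore estimate $k$ directional derivatives to any prescribed accuracy.

\begin{lemma}[Coordinate differences on the local class]
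\label{lem:coord}
On $\cA_E$, $\Nd\le13dT$.
\end{lemma}
\begin{proof}
Put $h=\eps/(L\sqrt d)$, and query the origin and the $2d$ points $\pm he_i$. If
none of these values is below $f(0)-Lh^2/2$, then (F2) gives
$|\partial_if(0)|\le Lh$ for all $i$, and we return the origin.

Otherwise move to such a point $x_1$. By the Lipschitz bound in (F2), the ball
of radius $Lh^2/(2\sqrt{2L\Delta})$ around any $x$ with $f(x)\le f(x_1)$ lies in
$U$. At such an $x$, $2d$ values give a vector $g$ with
$\norm{g-\nabla f(x)}\le\eps/8$. Return $x$ if $\norm g\le7\eps/8$. If not, (F2)
gives
\[
 \bar f(x-g/L)\le f(x)-\frac{\norm g(\norm g-\eps/4)}{2L}
 \le f(x)-\frac{35\eps^2}{128L}.
\]
The right side is below $f(0)$, so it also bounds $f(x-g/L)$. Move to this point
and repeat. There are at most $4T$ moves, so the cost is at most
$1+2d+2d(4T+1)\le13dT$.
\end{proof}

\begin{lemma}[Subspace search with a moving matrix]
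\label{lem:search}
If $E\le P\le d$, then $\Nd\le C\,dT\sqrt{E/P}$ on $\cM_E(r)$.
\end{lemma}
\begin{proof}
We run Algorithm~1 of \citet{ptj} with capacity
$\mu=\lceil\sqrt{EP}\rceil\le d$. It keeps a point $x$ and a matrix $V$ with
orthonormal columns, initially empty, and repeats three steps.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Estimate $V^\top\nabla f(x)$ by $z$, with error at most $\eps/16$. If
$\norm z>7\eps/16$, replace $x$ by $x-Vz/L$ and repeat this step.
\item Estimate $\nabla f(x)$ by $g$, with error at most $\eps/16$. If
$\norm g\le15\eps/16$, return $x$. Otherwise let $u$ be the normalized component
of $g$ orthogonal to $V$.
\item Test $f(x-su)\le f(x)-\eps s/4$ for $s=2^i\eps/(2L)$, $i=0,1,\ldots$, until
the test fails. Move by the last accepted step and append $u$ to $V$. If $V$ now
has $\mu$ columns, empty it; this completes a \emph{block}.
\end{enumerate}
A returned point is $\eps$-stationary. In step 2 we have
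$\norm{V^\top g}\le9\eps/16$, so $\ip gu>12\eps/16$ and
$\ip{\nabla f(x)}u>11\eps/16$. By smoothness, the first test in step 3 passes.
Some test fails because $f$ is bounded below.

A move in step 1 lowers $f$ by at least $\norm z(\norm z-\eps/8)/(2L)$. This
exceeds both $\eps^2/(15L)$ and $\eps/8$ times the length of the move. A move of
length $s$ in step 3 lowers $f$ by at least $\eps/8$ times the length $2s$ of the
rejected trial. Hence, if a complete block lowers $f$ by $\delta$, all its
iterates and rejected trial points lie within $8\delta/\eps$ of its first
iterate.

We claim that $\delta\ge P\eps^2/(10L)$. This is clear if $\delta\ge\eps r/8$.
Otherwise \eqref{eq:model} holds with one matrix $H$ for all these points. A
failed test at $2s$ then implies $s\,u^\top Hu>7\eps/16$, so the move along $u$
lowers $f$ by more than $\eps^2/(10u^\top Hu)$. The directions
$u_1,\ldots,u_\mu$ of the block are orthonormal, and Cauchy--Schwarz gives
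\[
 \delta\ge\frac{\eps^2}{10}\sum_{i=1}^\mu\frac1{u_i^\top Hu_i}
 \ge\frac{\eps^2\mu^2}{10\tr H}\ge\frac{P\eps^2}{10L}.
\]

So there are at most $10T/P$ complete blocks. Since $P\le T$, step 2 runs at
most $11\mu T/P$ times. Each run, with the last estimate of the preceding step
1, costs at most $4d$ values. The at most $15T$ moves of step 1 cost $2\mu$
values each. A search that ends with the step $2^i\eps/(2L)$ uses
$i+3\le3\cdot2^i$ values and lowers $f$ by at least $2^i\eps^2/(8L)$, so all
searches cost at most $24T$. The total is at most $44d\mu T/P+30\mu T+24T$. The
claim follows from $P\le d$ and $\mu\le2\sqrt{EP}$.
\end{proof}

\section{Bent Coordinates and the Stage Argument}
\label{app:stage}

\subsection{A smooth coordinate that is small on given points}
\begin{lemma}[Bending]
\label{lem:bend}
Let $z_1=0,z_2,\ldots,z_N\in\R^k$ be arbitrary, with $k\ge64\log^2(2N)$. There is
a $C^\infty$ function $\tau:\R^k\to\R$ with $\tau(0)=0$ and $|\tau(z_i)|\le1/2$
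for all $i$, such that
\[
 1\le\norm{\nabla\tau(z)}\le3,\qquad\norm{\nabla^2\tau(z)}_*\le1
 \qquad(z\in\R^k).
\]
\end{lemma}
\begin{proof}
We may assume that the points are distinct. Put $\lambda=\log(2N)$,
$\kappa=1/(4\sqrt\lambda)<1/2$, and $\beta=8\lambda$. Let
$e_{ij}=(z_j-z_i)/\norm{z_j-z_i}$ for $i\ne j$, and $e_{ii}=0$. A uniformly
random unit vector $u$ has $|\ip u{e_{ij}}|>\kappa$ with probability at most
$2e^{-k\kappa^2/2}\le1/(2N^2)$. So we can fix $u$ with
$|\ip u{z_j-z_i}|\le\kappa\norm{z_j-z_i}$ for all pairs.

Define affine functions $p_{ij}(z)=\ip u{z_i}+\kappa\ip{e_{ij}}{z-z_i}$. For all
$i,j,l$ we have $p_{il}(z_l)\ge\ip u{z_l}$ and $p_{lj}(z_l)=\ip u{z_l}$.
Therefore $\min_i\max_jp_{ij}(z_l)=\ip u{z_l}$. Now let
\[
 g_i=\frac1\beta\log\sum_je^{\beta p_{ij}},\qquad
 g=-\frac1\beta\log\sum_ie^{-\beta g_i}.
\]
Then $|g-\min_i\max_jp_{ij}|\le(\log N)/\beta\le1/8$.

At a given $z$, draw an index $I$ with probabilities proportional to
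$e^{-\beta g_i(z)}$. Then draw $I'$ with probabilities proportional to
$e^{\beta p_{Ij}(z)}$, and put $Y=\kappa e_{II'}$. Differentiation gives
\[
 \nabla g=\E Y,\qquad
 \nabla^2g=\beta\,\E\Cov(Y\mid I)-\beta\Cov(\E[Y\mid I]).
\]
The two covariance terms are positive semidefinite, and their sum is $\Cov Y$.
Hence $\norm{\nabla g}\le\kappa$ and $\norm{\nabla^2g}_*\le\beta\kappa^2=1/2$.
The function $\tau(z)=2(\ip uz-g(z)+g(0))$ has all the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}

\paragraph{The family.}
Put $k=\lceil64\log^2(6dT)\rceil=O(\ell^2)$ and $D=\lfloor d/(2\nu_0)\rfloor$.
For a large enough $C_0$, the assumption $d\ge C_0\ell^7$ gives $D\ge2k$ and
$k\sum_{j<J}\nu_j\le d/2$. We can therefore assign mutually orthogonal subspaces
of $\R^d$ to the slots, of dimension $D$ at level zero and of dimension $k$ at
the other levels.

For each node $a$ of level $j<J$, a member of the family specifies a
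$k$-dimensional subspace $Z_a$ of the space assigned to its slot. It also
specifies a $C^\infty$ function $\tau_a$ on $Z_a$ with the derivative bounds of
Lemma~\ref{lem:bend}. The member is
\[
 \Phi(x)=G(t(x)),\qquad
 t_a(x)=\tau_a\bigl(\operatorname{proj}_{Z_a}x/w_j\bigr).
\]
Thus
\begin{equation}
 \nabla t_a\in Z_a,\qquad
 \frac1{w_j}\le\norm{\nabla t_a}\le\frac3{w_j},\qquad
 \norm{\nabla^2t_a}_*\le\frac1{w_j^2}.
 \label{eq:coords}
\end{equation}

\paragraph{Part (a).}
The bound on $|\Phi|$ is Proposition~\ref{prop:chain}(i). By the chain rule,
\[
 \nabla^2\Phi=\sum_{a,a'}\partial_a\partial_{a'}G\;\nabla t_a\nabla t_{a'}^\top
 +\sum_a\partial_aG\;\nabla^2t_a.
\]
Apply (iv) with $i=0$ to an open unit cube around $t(x)$. It shows that the
nonzero terms involve at most $\nu_j$ nodes of level $j$. For nodes of levels
$j$ and $j'$, (v) gives $|\partial_a\partial_{a'}G|\le\sqrt{K_jK_{j'}}$. Hence
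\[
 \norm{\nabla^2\Phi}_*\le
 \Bigl(\sum_{j\ge0}\frac{3\nu_j\sqrt{K_j}}{w_j}\Bigr)^2
 +\sum_{j\ge0}\frac{\nu_jK_j}{w_j^2}.
\]
Both series converge to absolute constants, since $\nu_j\le C(j+1)^4$ and
$\sqrt{K_j}/w_j\le C(j+1)^{10}800^{-j/2}$. This defines $\Lambda$.

\paragraph{Part (b).}
On a ball of finite radius $\rho$, a coordinate of level $j$ varies by at most
$6\rho/w_j$. Let $i$ be the least index with $w_i\ge6\rho$ or $i=J$. If $i\ge1$,
then $B_i=b_ii^6w_{i-1}\le CJ^8\rho$. By (iv), on this ball $\Phi$ is a function
of at most $C(J^5+J^8\rho)$ of the coordinates $t_a(x)$. For every $\rho$,
including $\rho=\infty$, it is also a function of at most $2m$ of them. Each
coordinate depends on $k=O(\ell^2)$ directions, which proves (b).

\paragraph{Part (c).}
By (iv), the nonzero terms of $\nabla\Phi=\sum_a\partial_aG\,\nabla t_a$ belong
to distinct slots and are therefore orthogonal. Together with (iii) and
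\eqref{eq:coords}, this gives
\begin{equation}
 |t_\omega(x)|<5\quad\Longrightarrow\quad\norm{\nabla\Phi(x)}\ge1.
 \label{eq:barrier}
\end{equation}

We simulate the algorithm while its total cost is below $n(D-k)$, and we choose
the functions $t_a$ in postorder. To \emph{commit} a node $a$ of level $j$, once
$Z_a$ is known, apply Lemma~\ref{lem:bend} to the origin and the points
$\operatorname{proj}_{Z_a}x/w_j$, where $x$ ranges over all points submitted so
far. Even with the output included, there are at most $nd+2\le3dT$ points, so
$k$ is large enough. After the commitment, $|t_a(x)|\le1/2$ at each of them.

There is one stage for each leaf $a$, and it opens when all earlier nodes are
committed. In this stage, let $t^a(x)$ be the vector with entries $t_{a'}(x)$ for
$a'<a$ and zeros elsewhere. A call $(x,V)$ is handled in one of two ways.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
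\item The call is \emph{pending} if the cost of the stage, including this call,
is below $D-k$. We return $G(t^a(x))$ and
$V^\top\sum_{a'<a}\partial_{a'}G(t^a(x))\nabla t_{a'}(x)$.
\item Otherwise the call is \emph{closing}. Choose $Z_a$ orthogonal to $x$ and to
the points and column spaces of the pending calls of this stage. These span at
most $D-k$ dimensions, so the choice is possible. Commit $a$, and reply as above
with the sum extended to $a'\le a$. Then commit all nodes that precede the next
leaf. For those nodes, $Z_{a'}$ is the whole space of the slot.
\end{itemize}
A closed stage costs at least $D-k$, so fewer than $n$ stages close. The
simulation ends when the algorithm outputs a point $\widehat x$, or when it
requests a call that would bring its total cost to $n(D-k)$ or more. In the
second case, let $\widehat x$ be the point of that call. Close the open stage
with $\widehat x$ as the closing point. Then commit all remaining nodes, with
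arbitrary admissible subspaces. This determines a member $\Phi$ of the family.

Consider an answered call $(x,V)$ of stage $a$. Since $x\perp Z_a$, we have
$t_a(x)=0$. Every later node was committed after the call, so
$|t_{a'}(x)|\le1/2$ for $a'>a$. By (ii), $G$ and its partial derivatives take the
same values at $t(x)$ and $t^a(x)$, and the partial derivatives after $a$ vanish.
If the call was pending, then also $V^\top\nabla t_a(x)=0$, because the columns
of $V$ are orthogonal to $Z_a$. Every reply is therefore the true reply for
$\Phi$, and the simulation is a run of the algorithm on $\Phi$.

Finally, $\omega$ was committed after $\widehat x$ was submitted, so
\eqref{eq:barrier} gives $\norm{\nabla\Phi(\widehat x)}\ge1$. A correct algorithm
thus cannot have stopped. Its cost on $\Phi$ is at least
$n(D-k)\ge dm/(16\nu_0)$. \qed

\section{The Chain}
\label{app:chain}

\subsection{Parameters and scalar gates}
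Put $\eta_j=1/(10(j+1)^2)$, $M_{-1}=0$, $M_0=10^8$, and
$M_j=b_jM_{j-1}/(1-5\eta_j)$ for $j\ge1$. For all $j\ge0$,
\begin{equation}
\begin{gathered}
 M_0B_j\le M_j\le2M_0B_j,\qquad b_jM_{j-1}\le(1-5\eta_j)M_j,\\
 20M_{j-1}\le\eta_jM_j,\qquad 100(b_j+1)w_{j+1}\le\eta_jM_j.
\end{gathered}
\label{eq:params}
\end{equation}
The first bound uses $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$, and the third uses
$\eta_jb_j=20$ for $j\ge1$. In the last, the left side is at most
$4.02\cdot10^6B_j/(j+1)^2$ and the right side is at least $10^7B_j/(j+1)^2$.

Fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$,
$\theta(s)+\theta(1-s)=1$, and $0\le\theta'\le2$. For $p\ge0$ define the clamp
\[
 \sigma_p(s)=\int_0^s\bigl(1-\theta(|y|-p)\bigr)\,dy.
\]
It is odd and equals $s$ on $[-p,p]$. It satisfies $0\le\sigma_p'\le1$,
$|\sigma_p''|\le2$, and $\sigma_p(s)=p+\frac12$ for $s\ge p+1$. The gates are
\begin{gather*}
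 \alpha(s)=1-\theta(|s|-2),\qquad \gamma(s)=\theta(|s|-4),\\
 \varphi_j(s)=(1-4\eta_j)\operatorname{sgn}(s)\,\theta(|s|-2)
 +\eta_j\bigl(\sigma_5(s)-\sigma_1(s)\bigr),\qquad
 \psi_j(s)=2\sigma_0\bigl(2|\varphi_j(s)|\bigr).
\end{gather*}
They are $C^\infty$, and their first two derivatives are bounded uniformly in
$j$. On $[-1,1]$ we have $\alpha=1$ and $\gamma=\varphi_j=\psi_j=0$. The function
$\varphi_j$ is nondecreasing, takes values in $[-1,1]$, and satisfies
\begin{equation}
 \varphi_j'(s)=(1-4\eta_j)|\alpha'(s)|+\eta_j\qquad(2\le|s|\le5).
 \label{eq:phi}
\end{equation}
On $[0,1]$, the map $y\mapsto2\sigma_0(2y)$ is concave, vanishes at zero, has
slope at most four, and equals one for $y\ge1/2$. Since $1-4\eta_j>1/2$, it
follows that
\begin{equation}
 |\varphi_j|\le\psi_j\le1,\qquad|\psi_j'|\le4\varphi_j',\qquad
 \psi_j(s)=1\ \text{ for }|s|\ge3.
 \label{eq:psi}
\end{equation}

\subsection{Definition of the chain}
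Write $\ch(v)$ for the children of a node $v$. Let $v$ have level $j+1\ge1$. For
$a\in\ch(v)$ put
\[
 \pi_a=\alpha(t_a)\prod_{a'\in\ch(v),\ a'<a}\gamma(t_{a'}).
\]
If $\pi_a\ne0$, then $|t_a|<3$, and every earlier sibling has $|t_{a'}|>4$. In
particular, at most one child of $v$ has $\pi_a\ne0$. Define a signed sum and a
count over the grandchildren of $v$,
\[
 S_v=\sum_{a\in\ch(v)}\alpha(t_a)\sum_{g\in\ch(a)}\varphi_{j-1}(t_g),\qquad
 R_v=\sum_{a\in\ch(v)}\alpha(t_a)\sum_{g\in\ch(a)}\psi_{j-1}(t_g).
\]
Both are zero if $j=0$, and $|S_v|\le R_v$ by \eqref{eq:psi}. Set $F_a=0$ for
leaves, and let
\begin{align*}
 Q_v&=M_{j-1}\sigma_{b_j}(S_v)
 +w_j\,\theta(R_v-b_j+1)\sum_{a\in\ch(v)}\pi_a\sigma_2(t_a),\\
 F_v&=Q_v+\sum_{a\in\ch(v)}\pi_aF_a,\\
 G&=M_{J-1}\sum_{a\in\ch({\rm root})}\varphi_{J-1}(t_a)+F_{\rm root}.
\end{align*}
The function $Q_v$ depends only on the children and grandchildren of $v$, and
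$F_v$ depends only on the nodes strictly below $v$. Let $\Pi_v$ be the product of
the factors $\pi_a$ over $v$ and its ancestors, the root excluded. Unrolling the
recursion gives
\begin{equation}
 F_{\rm root}=\sum_{v\text{ not a leaf}}\Pi_vQ_v.
 \label{eq:unroll}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:chain}}

\paragraph{(i) Range.}
We claim that
\begin{equation}
 |F_a|\le2M_{j-1}\qquad\text{for every node $a$ of level $j$.}
 \label{eq:range}
\end{equation}
This holds for leaves. If it holds at level $j$, then by \eqref{eq:params} a node
$v$ of level $j+1$ satisfies
$|F_v|\le(b_j+\frac12)M_{j-1}+\frac52w_j+2M_{j-1}\le2M_j$. Hence
$|G|\le(q+2)M_{J-1}\le6M_0n$.

\paragraph{(ii) Chain.}
Suppose $|t_{a'}|<1$ for all $a'\ge a$. Let $g>a$ have level $j$ and parent $v$.
The gates $\alpha,\gamma,\varphi_j,\psi_j$ are constant on $[-1,1]$. So $t_g$ can
enter $G$ only through $\sigma_2(t_g)$, whose coefficient is
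$w_j\Pi_g\,\theta(R_v-b_j+1)$. We show that this coefficient vanishes. Let
$g^-\ge a$ be the immediate predecessor of $g$ in postorder.

If $g$ is a leaf, then $g^-$ is the preceding sibling of $g$ or of one of its
ancestors. In that case $\Pi_g$ contains the factor $\gamma(t_{g^-})=0$.

If $g$ is not a leaf, then $g^-$ is its last child. We may assume $\pi_g\ne0$.
The earlier siblings of $g$ then have $\alpha=0$. The children of its later
siblings come after $g$, so they have $\psi_{j-1}=0$, and so does $g^-$. Thus
$R_v\le b_j-1$ and $\theta(R_v-b_j+1)=0$.

\paragraph{(iii) Barrier.}
Fix $t$ with $|t_\omega|<5$. Call a node $v$ of level $j+1\ge1$ \emph{exposed} if
the following hold at $t$:
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=2pt]
\item some child $a$ of $v$ has $|t_a|<5$;
\item every child $a$ of $v$ satisfies
$\partial_aG\ge(1-\eta_j)M_j\varphi_j'(t_a)+\partial_aF_v$;
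\item every deeper descendant $g$ of $v$ satisfies $\partial_gG=\partial_gF_v$.
\end{itemize}
The root is exposed. Let $v$ be exposed, of level $j+1$, and let $a$ be its first
child with $|t_a|<5$. We show that either $\partial_aG\ge w_j$, or $j\ge1$ and
$a$ is exposed. Descending the tree then proves (iii). The earlier siblings of
$a$ have $\gamma=1$, so $\pi_a=\alpha(t_a)$.

\emph{Case 1: $2\le|t_a|<5$.} Both $|\partial_aS_v|$ and $|\partial_aR_v|$ are at
most $b_j|\alpha'(t_a)|\le2b_j$. For the later siblings $a'$, the weight
$\pi_{a'}$ is $\gamma(t_a)$ times a factor in $[0,1]$, and at most one of these
factors is nonzero. Therefore
$\sum_{a'\in\ch(v)}|\partial_a\pi_{a'}|\le|\alpha'(t_a)|+|\gamma'(t_a)|\le2$. The
term obtained by differentiating $\sigma_2(t_a)$ is nonnegative. Using
$|\sigma_2|\le5/2$, \eqref{eq:range}, and then \eqref{eq:params}, we get
\begin{align*}
 \partial_aF_v
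 &\ge-b_jM_{j-1}|\alpha'(t_a)|-10b_jw_j-2\bigl(\tfrac52w_j+2M_{j-1}\bigr)\\
 &\ge-(1-5\eta_j)M_j|\alpha'(t_a)|-0.3\,\eta_jM_j.
\end{align*}
On the other hand, \eqref{eq:phi} gives
\[
 (1-\eta_j)M_j\varphi_j'(t_a)\ge(1-5\eta_j)M_j|\alpha'(t_a)|+0.9\,\eta_jM_j.
\]
Adding the two bounds yields $\partial_aG\ge0.6\,\eta_jM_j\ge w_j$.

\emph{Case 2: $|t_a|<2$ and $R_v\ge b_j$.} Here $\alpha'(t_a)=\gamma'(t_a)=0$,
and $\pi_a$, $\sigma_2'(t_a)$, and $\theta(R_v-b_j+1)$ all equal one. So
$\partial_aF_v=w_j$, and $\partial_aG\ge w_j$ because $\varphi_j'\ge0$.

\emph{Case 3: $|t_a|<2$ and $R_v<b_j$.} Since $b_0=0$, we have $j\ge1$. As
$\alpha(t_a)=1$ and $R_v<b_j$, some child $g$ of $a$ has $\psi_{j-1}(t_g)<1$, and
hence $|t_g|<3$. Moreover $\pi_a=1$, and $|S_v|<b_j$ gives
$\sigma_{b_j}'(S_v)=1$. Every child $g$ of $a$ therefore satisfies
\begin{align*}
 \partial_gG=\partial_gF_v
 &=M_{j-1}\varphi_{j-1}'(t_g)
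 +w_j\theta'(R_v-b_j+1)\psi_{j-1}'(t_g)\sigma_2(t_a)+\partial_gF_a\\
 &\ge(M_{j-1}-20w_j)\varphi_{j-1}'(t_g)+\partial_gF_a,
\end{align*}
by \eqref{eq:psi}. Here $20w_j\le\eta_{j-1}M_{j-1}$ by \eqref{eq:params}. A
deeper descendant $g$ of $a$ does not occur in $Q_v$, so
$\partial_gG=\partial_gF_v=\partial_gF_a$. Thus $a$ is exposed.

\paragraph{(iv) Sparsity.}
Call $v$ \emph{live} if $\Pi_v$ is nonzero somewhere on $X$. The parent of a live
node is live. If two siblings $a<a'$ are both live, then $|t_a|<3$ at one point
of $X$ and $|t_a|>4$ at another. This is impossible at levels at least $i$, so
the live nodes at those levels form a path from the root. Every other live node
lies below the node of level $i$ on this path.

On $X$, we may drop the terms of \eqref{eq:unroll} whose nodes are not live. What
remains of $G$ involves the children and grandchildren of the nodes on the path,
and at most $2B_i$ descendants of its node of level $i$. Among those children and
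grandchildren, the nodes of any one level either share a grandparent or are
children of the root. Their slots are therefore distinct, and there are at most
$\sum_{j<J}\nu_j$ of them. For $i=0$ there are no further descendants.

\paragraph{(v) Derivatives.}
Each $\Pi_v$ is a product of gates in distinct coordinates, with values in
$[0,1]$. So its partial derivatives of order at most two are bounded by an
absolute constant. If $v$ has level $i$, the first and second partial derivatives
of $S_v$ and $R_v$ are $O(b_i)$. Hence $Q_v$ and its partial derivatives of order
at most two are $O(b_i^2M_i)$, and the same holds for $\Pi_vQ_v$.

By the proof of (iv), near any point at most one term of \eqref{eq:unroll} per
level is not identically zero. A coordinate of level $j$ occurs only in terms
whose node has level at most $j+2$. The first sum in the definition of $G$
contributes $O(M_j)$. The derivatives in (v) are therefore at most
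\[
 C\sum_{i=1}^{j+2}b_i^2M_i\le Cb_{j+2}^3b_{j+1}B_j\le C(j+1)^8B_j.
\]
This completes the proof of Proposition~\ref{prop:chain}. \qed

\section{Scaling and the Deterministic Lower Bounds}
\label{app:scaling}

Fix $s\ge1$ and put $m=T/(8\Lambda C_0s)$. If $m<1$, then (F1) gives
$\Nd\ge d\ge c\,dT/s$. Its quadratics have a constant Hessian of rank one and
nuclear norm $L$, so they belong to every class considered here.

If $m\ge1$, take the family of Theorem~\ref{thm:normal} and set
\[
 f(x)=\frac{4\Lambda s\eps^2}{L}\,\Phi\Bigl(\frac{Lx}{2\Lambda s\eps}\Bigr).
\]
This multiplies gradients by $2\eps$ and Hessians by $L/(\Lambda s)$. Therefore
\begin{equation}
 \norm{\nabla^2f}_*\le\frac Ls,\qquad
 f(0)-\inf f\le\frac{8\Lambda C_0sm\eps^2}{L}=\Delta.
 \label{eq:scaled}
\end{equation}
A call to $f$ is simulated by a call to $\Phi$ of the same cost, and an
$\eps$-stationary point of $f$ gives a point with $\norm{\nabla\Phi}\le1/2$. By
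part (c), the scaled family has $\Nd\ge c_0dm\ge c\,dT/s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s=1$. The nuclear norm and the gap are given by \eqref{eq:scaled}. Part (b)
with $\rho\to0$ bounds the Hessian rank by $C_0\ell^7$ at every point.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The functions of Theorem~\ref{thm:main} lie in $\cN_1\subseteq\cN_E$, and the
quadratics of (F3) lie in $\cN_E$. The upper bounds on $\cA_E$ are
Lemma~\ref{lem:coord} and (F3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
The upper bound is Lemma~\ref{lem:coord} if $P\le E$, and Lemma~\ref{lem:search}
otherwise.

For the lower bound, a ball of radius $r$ for $f$ corresponds to a ball of radius
$\rho=Lr/(2\Lambda s\eps)$ for $\Phi$, and $\min\{\rho,m\}\le P/s$. By part (b),
on this ball $f$ depends only on the projection onto a subspace $Z$ of dimension
at most $C_0(\ell^7+\ell^{10}P/s)$. With \eqref{eq:scaled}, this gives
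$\nabla^2f\preceq H:=(L/s)\operatorname{proj}_Z$ on the ball, and hence
\eqref{eq:model}. Choose
\[
 s=2C_0\ell^7\max\bigl\{1,\sqrt{P/E}\bigr\}.
\]
Then $H\preceq LI$, and
\[
 \tr H\le L\Bigl(\frac{C_0\ell^7}s+\frac{C_0\ell^{10}P}{s^2}\Bigr)
 \le L\Bigl(\frac12+\frac E4\Bigr)\le LE.
\]
So the scaled family lies in $\cM_E(r)$, and $\Nd\ge c\,dT/s$ is the stated
bound.
\end{proof}

\end{document}
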